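\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\A}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Elementary Guarantees for Low-rank R\'enyi's Entropy\\ via Trace Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

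\begin{document}
\maketitle

\begin{abstract}
Low-rank R\'enyi's entropy measures the information in a data set through the leading eigenvalues of an $n\times n$ kernel matrix. The main theorem of Dong et al.\ (2023) states that it can be approximated with any of four random projections. Their argument imports four subspace embedding theorems and a relative perturbation theorem. We give a short, self-contained proof that needs none of these. A single Frobenius norm bounds the error in every eigenvalue. Because the kernel matrix has unit trace, the square of this norm is at most an average of squared errors on individual vectors. The min-max principle and the inequalities of Jensen and Markov then suffice. The proof also gives a stronger statement: the original bounds on the sketch size are always of order at least $n^2$, whereas ours have explicit constants and can be independent of $n$.
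\end{abstract}

\section{Introduction}
Matrix-based R\'enyi's entropy \citep{giraldo} is computed from the spectrum of a normalized kernel matrix, and so requires no density estimate. \citet{dong} introduced a low-rank variant that keeps the $k$ largest eigenvalues and replaces the others by their mean. They estimate those $k$ eigenvalues by the singular values of a randomly projected matrix. The result they call their main theorem (their Theorem 2) bounds the error of this estimate, and it is the subject of this paper.

The original argument shows that the projection nearly preserves every vector of the leading eigenspace. This takes a separate subspace embedding theorem for each projection, and it does not control what the remaining eigenspaces contribute to the sketch. We instead weight all directions by their eigenvalues. The weights sum to one, so an average takes the place of the supremum over a subspace. Our contributions are as follows:
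\begin{itemize}
\item We prove the theorem for all four projections, including its logarithmic dependence on the failure probability. The proof uses no nets, union bounds or matrix concentration inequalities, and it quotes no embedding or Johnson--Lindenstrauss theorem.
\item We obtain sketch sizes that depend on the matrix only through its $k$-th eigenvalue and the total mass of the smaller ones.
\item We avoid a gap in the original argument and correct a transposition in the definition of the sparse projection.
\end{itemize}

\section{Related Work}
\subsection{Low-rank R\'enyi's Entropy}
Throughout, $\A\in\mathbb{R}^{n\times n}$ is a positive definite normalized kernel matrix. Thus $\A_{uu}=1/n$ for all $u$, and the eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ sum to one.

\begin{definition}[\citealp{dong}]\label{def}
For $1\le k<n$, let $\tau=1-\sum_{i=1}^k\lambda_i$ and $\lambda_r=\tau/(n-k)$. The low-rank R\'enyi's entropy of order $\alpha>0$, $\alpha\ne1$, is
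\[
\bS_\alpha^k(\A)=\frac1{1-\alpha}\log_2\Big(\sum_{i=1}^k\lambda_i^\alpha+(n-k)\lambda_r^\alpha\Big).
\]
\end{definition}

\subsection{Approximating Entropy by Random Projection}
\citet{konto} approximate the von Neumann entropy of a matrix of rank at most $k$ by combining subspace embeddings with the perturbation bound of \citet{demmel}. The argument of \citet{dong}, the only one we know for their theorem, takes the same route. It identifies the leading singular values of the sketch $\A\bP$ with those of $\A_k\bP$, where $\A_k$ is the best rank-$k$ approximation of $\A$. This step fails in general for positive definite $\A$, since it drops the last term of
\[
\bP^\top\A^2\bP=\bP^\top\A_k^2\bP+\bP^\top(\A-\A_k)^2\bP .
\]
Our proof never truncates $\A$.

\subsection{Approximate Matrix Multiplication}
Our ingredients have close precedents. \citet[Appendix A]{bhatta} estimate the eigenvalues of a positive semi-definite matrix from a principal submatrix, by applying the second-moment calculation of \citet{dk} to a square root. Lemma~\ref{lem:sample} is that calculation, and Lemma~\ref{lem:det} connects it to the one-sided sketch $\A\bP$. Lemma~\ref{lem:avg} is a form of the polarization argument of \citet[Section 6]{kn}.

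Lemma~\ref{lem:mgf} is a Johnson--Lindenstrauss estimate, known up to constants. Its Gaussian case is classical \citep[see][]{dg}. Its sparse case is due to \citet{kn}, with simpler proofs by \citet{cjn} and \citet{skorski}. We follow Kane--Nelson and Skorski in passing to independent indicators and in using that each monomial contains at least two of them. We then finish with the Gaussian moment comparison of \citet{ach}, which removes the need for counting or decoupling. The final passage from eigenvalues to entropy is the one in \citet{dong}. Every one of these steps is proved below.

\section{Approximating Low-rank R\'enyi's Entropy}
\subsection{Random Projection Approach}
The algorithm of \citet{dong} draws $\bP\in\mathbb{R}^{n\times s}$ with $s\ge k$ and computes the largest singular values $\hat\lambda_1\ge\dots\ge\hat\lambda_k$ of $\A\bP$. It sets $\hat\lambda_r=(1-\sum_{i=1}^k\hat\lambda_i)/(n-k)$ and substitutes these numbers into Definition~\ref{def}. We write $\hat\bS_\alpha^k(\A)$ for the result.

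Let $\D$ be a diagonal matrix of independent uniform signs. Independently, let $\bS$ consist of $s$ distinct, uniformly chosen columns of $\I_n$. The four projections are the following.

\paragraph{Gaussian Random Projection (GRP).}
$\bP=\sqrt{n/s}\,\G$, where $\G$ is obtained by orthonormalizing $s$ independent standard Gaussian vectors.

\paragraph{Subsampled Randomized Hadamard Transform (SRHT).}
$\bP=\sqrt{1/s}\,\D\bH\bS$, where $\bH$ is the Walsh--Hadamard matrix, with entries $\pm1$ and $\bH\bH^\top=n\I$.

\paragraph{Input-Sparsity Transform (IST).}
$\bP=\sqrt{n/s}\,\D\bS$.

\paragraph{Sparse Graph Sketching (SGS).}
$\bP_{ut}=b_{ut}\sigma_{ut}/\sqrt p$. Each row of $(b_{ut})$ is the indicator of a uniform $p$-element subset of $\{1,\dots,s\}$, the $\sigma_{ut}$ are uniform signs, and all these subsets and signs are independent.

\begin{remark}
This is the SGS of \citet{hu}, whose theorem \citet{dong} invoke. Hu et al.\ multiply from the left, so their columns are our rows. Dong et al.\ print ``column'', which must be corrected. With $p$ entries $\pm1/\sqrt p$ in each column we would have $\|\bP\|_F^2=s$. For $\A=\I/n$ and $s\ge1/\epsilon_0^2$, in the notation below, this forces $\hat\lambda_1^2\ge s/n^3\ge n/\epsilon^2$, contradicting \eqref{eq:main}.
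\end{remark}

\subsection{Theoretical Results}
Fix $1\le k\le n/2$ and $\epsilon,\delta\in(0,1)$. As usual, logarithms inside $\mathcal O(\cdot)$ are taken to be at least $1$. The theorem to be proved reads:

\begin{theorem}[{\citealp[Theorem 2]{dong}}]\label{th:orig}
Let $\epsilon_0=\epsilon\lambda_k\lambda_r$. A sketch of size
\[
s=\begin{cases}
\mathcal O(k+\log(1/\delta)/\epsilon_0^2)&\text{for GRP},\\
\mathcal O((k+\log n)\log k/\epsilon_0^2)&\text{for SRHT},\\
\mathcal O(k^2/\epsilon_0^2)&\text{for IST},\\
\mathcal O(k\log(k/\delta\epsilon_0)/\epsilon_0^2)&\text{for SGS, with }p=\mathcal O(\log(k/\delta\epsilon_0)/\epsilon_0),
\end{cases}
\]
suffices to guarantee, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\max_{i\le k}|\lambda_i^2-\hat\lambda_i^2|\le\epsilon
\qquad\text{and}\qquad
|\bS_\alpha^k(\A)-\hat\bS_\alpha^k(\A)|\le\Big|\frac{\alpha}{1-\alpha}\log_2(1-\epsilon)\Big|.
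\end{equation}
\end{theorem}

We prove it in the following sharper form.

\begin{theorem}\label{th:new}
Let $\eta=\epsilon\min\{\lambda_k,\tau/k\}$ and $L=\ln(2/\delta)$. Suppose that
\[
s\ge\begin{cases}
\min\{n,\ 12L/\eta^2\}&\text{for GRP},\\
\min\{n,\ 3/(\delta\eta^2)\}&\text{for SRHT and IST},\\
12L/\eta^2&\text{for SGS, with }8L/\eta\le p\le s.
\end{cases}
\]
Then, with probability at least $1-\delta$, \eqref{eq:main} holds for all orders $\alpha$ simultaneously.
\end{theorem}

\begin{remark}
Since $\epsilon_0\le\lambda_r\le1/n$, each size expression in Theorem~\ref{th:orig} is at least $n^2$. The first three projections exist only for $s\le n$ and are exact at $s=n$, so that theorem certifies no compression. Theorem~\ref{th:new} does. For example, $\A=(\I+\mathbf 1\mathbf 1^\top)/(2n)$ and $k=1$ give $\eta\ge\epsilon/4$, and the required size stays bounded as $n$ grows.
\end{remark}

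\section{Conclusion}
The accuracy of random projection for low-rank R\'enyi's entropy follows from the normalization of the kernel matrix and elementary moment estimates. Subspace embeddings are not needed, and working without them gives both a shorter proof and smaller sketches. We make no claim that the sizes in Theorem~\ref{th:new} are optimal.

\section{Proof of Main Results}
\subsection{Proof of Theorem \ref{th:new}}
Write
\[
\R=\bP\bP^\top-\I,\qquad \M=\A^{1/2}\R\A^{1/2},\qquad \Delta=\|\M\|_F,\qquad Z(\x)=\x^\top\R\x .
\]
Lemma~\ref{lem:det} reduces the theorem to the event $\Delta\le\eta$. Lemma~\ref{lem:sample} treats SRHT and IST, and Lemmas~\ref{lem:avg} and \ref{lem:mgf} treat GRP and SGS.

\begin{lemma}\label{lem:det}
For any $\bP$ and all $i\le k$, we have $|\hat\lambda_i-\lambda_i|\le\Delta$. If $\Delta\le\eta$, then \eqref{eq:main} holds.
\end{lemma}
\begin{proof}
For a unit vector $\bv$,
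\[
\big|\,\|\bP^\top\A\bv\|^2-\|\A\bv\|^2\big|
=\big|(\A^{1/2}\bv)^\top\M(\A^{1/2}\bv)\big|
\le\Delta\,\bv^\top\A\bv\le\Delta\|\A\bv\|.
\]
Dividing by $\|\bP^\top\A\bv\|+\|\A\bv\|$ shows that these two norms differ by at most $\Delta$. Minimize each over the unit vectors of a subspace, and then maximize over subspaces of dimension $i$. By the min-max principle the results are $\hat\lambda_i$ and $\lambda_i$, which proves the first claim.

If $\Delta\le\eta$, it follows that $|\hat\lambda_i-\lambda_i|\le\epsilon\lambda_i$ and $|\hat\lambda_r-\lambda_r|\le k\eta/(n-k)\le\epsilon\lambda_r$. The sum in Definition~\ref{def} therefore changes by a factor between $(1-\epsilon)^\alpha$ and $(1+\epsilon)^\alpha\le(1-\epsilon)^{-\alpha}$. Taking logarithms gives the entropy bound. Finally, $\hat\lambda_i\le\lambda_i+\tau\le1$, so $|\hat\lambda_i^2-\lambda_i^2|\le2\eta\le\epsilon(\lambda_k+\tau)\le\epsilon$.
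\end{proof}

\begin{lemma}\label{lem:sample}
For SRHT and IST, $\E\Delta^2\le3/s$.
\end{lemma}
\begin{proof}
Let $\z_1,\dots,\z_n$ be the columns of $\D\bH$ or of $\sqrt n\,\D$, respectively, so that $\sum_t\z_t\z_t^\top=n\I$. The matrices $\Y_t=\A^{1/2}\z_t\z_t^\top\A^{1/2}-\A$ sum to zero, and $\M$ is the mean of $s$ of them, sampled without replacement. The cross terms in $\|\M\|_F^2$ have nonpositive mean, because $\sum_{t\ne t'}\langle\Y_t,\Y_{t'}\rangle=-\sum_t\|\Y_t\|_F^2$. Hence
\[
\E[\Delta^2\mid\D]\le\frac1{sn}\sum_{t=1}^n\|\Y_t\|_F^2
=\frac1s\Big(\frac1n\sum_{t=1}^n(\z_t^\top\A\z_t)^2-\|\A\|_F^2\Big).
\]
For IST, $\z_t^\top\A\z_t=n\A_{tt}=1$. For SRHT, $\z_t$ is a vector of independent uniform signs, so $\E(\z_t^\top\A\z_t)^2=(\tr\A)^2+2\sum_{u\ne v}\A_{uv}^2\le3$.
\end{proof}

\begin{lemma}\label{lem:avg}
There are finitely many unit vectors $\x_\ell$ and weights $c_\ell\ge0$ with sum $1$, depending only on $\A$, such that $\Delta^2\le\sum_\ell c_\ell Z(\x_\ell)^2$ for every $\bP$.
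\end{lemma}
\begin{proof}
In an orthonormal eigenbasis $\bu_1,\dots,\bu_n$ of $\A$,
\[
\Delta^2=\sum_{i,j}\lambda_i\lambda_j(\bu_i^\top\R\bu_j)^2,\qquad\sum_{i,j}\lambda_i\lambda_j=1.
\]
For $i=j$ the square is $Z(\bu_i)^2$. For $i\ne j$, put $\x_\pm=(\bu_i\pm\bu_j)/\sqrt2$. The square is then $\frac14(Z(\x_+)-Z(\x_-))^2\le\frac12Z(\x_+)^2+\frac12Z(\x_-)^2$.
\end{proof}

\begin{lemma}\label{lem:mgf}
Let $\x$ be a unit vector. Let $0\le\theta\le s/4$ for GRP and $0\le\theta\le p/4$ for SGS. Then $\E\cosh(\theta Z(\x))\le e^{3\theta^2/s}$.
\end{lemma}
\begin{proof}
Write $Z=Z(\x)$, and let $\g$ be a standard Gaussian vector in $\mathbb R^n$. For $|y|\le1/4$, the inequality $e^{2y}\ge1+2y$ gives
\begin{equation}\label{eq:gauss}
\E e^{y(g_1^2-1)}=\frac{e^{-y}}{\sqrt{1-2y}}\le\frac1{\sqrt{1-4y^2}}\le1+3y^2.
\end{equation}

For GRP: By rotation invariance, $Z$ is distributed as $\frac ns\sum_{t\le s}w_t^2-1$, where $\w=\g/\|\g\|$. Since $\|\g\|^2$ has mean $n$ and is independent of $\w$, this equals $\E[V\mid\w]$ for $V=\frac1s\sum_{t\le s}(g_t^2-1)$. Jensen's inequality and \eqref{eq:gauss} with $y=\pm\theta/s$ give
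\[
\E\cosh(\theta Z)\le\E\cosh(\theta V)\le(1+3\theta^2/s^2)^s\le e^{3\theta^2/s}.
\]

For SGS: By symmetry of the signs, assume that all $x_u\ge0$. The rows of $\bP$ have unit length, so
\begin{equation}\label{eq:Z}
Z=\frac1p\sum_{t=1}^sW_t,\qquad W_t=\sum_{u\ne v}b_{ut}b_{vt}\,\sigma_{ut}\sigma_{vt}\,x_ux_v .
\end{equation}
Put $\rho=p/s$ and $y=\theta/p$. Let $\E'$ denote expectation when the $b_{ut}$ in \eqref{eq:Z} are replaced by independent Bernoulli$(\rho)$ variables, which makes the $W_t$ independent.

Averaging $Z^m$ over the signs leaves a polynomial in the $b_{ut}$ with nonnegative coefficients. The rows are independent, and $d\le p$ given positions in one row are all selected with probability $\prod_{j=0}^{d-1}\frac{p-j}{s-j}\le\rho^d$; for $d>p$ the probability is zero. Therefore $0\le\E Z^m\le\E'Z^m$ for all $m$, and
\[
\E\cosh(\theta Z)\le\E'e^{\theta Z}=(\E'e^{yW_1})^s.
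\]

Setting all indicators in $W_1$ to $1$ turns it into $X^2-1$, where $X=\sum_u\sigma_{u1}x_u$. For $m\ge1$, each monomial of $W_1^m$ contains at least two distinct indicators, so the same positivity gives $\E'W_1^m\le\rho^2\,\E(X^2-1)^m$. Moreover, $0\le\E\sigma_{u1}^j\le\E g_u^j$ for all $j$, so expanding gives $\E X^{2m}\le\E(\g^\top\x)^{2m}=\E g_1^{2m}$. Summing the exponential series and using \eqref{eq:gauss},
\[
\E'e^{yW_1}-1\le\rho^2\big(e^{-y}\,\E e^{yX^2}-1\big)\le\rho^2\big(e^{-y}\,\E e^{yg_1^2}-1\big)\le3\rho^2y^2=3\theta^2/s^2 .
\]
Thus $\E\cosh(\theta Z)\le(1+3\theta^2/s^2)^s\le e^{3\theta^2/s}$ here as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:new}]
Since $\eta\le1/k$, the hypotheses imply $s\ge k$. By Lemma~\ref{lem:det} it is enough to show $\Pr[\Delta>\eta]\le\delta$. If $s=n$ for GRP, SRHT or IST, then $\bP$ is orthogonal and $\Delta=0$. So we may assume that $s$ is at least the second entry of each minimum.

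For SRHT and IST, Markov's inequality and Lemma~\ref{lem:sample} give $\Pr[\Delta>\eta]\le3/(s\eta^2)\le\delta$.

For GRP and SGS, take $\theta=2L/\eta$, which lies in the range of Lemma~\ref{lem:mgf}. The function $a\mapsto\cosh(\theta\sqrt a)$ is a power series with nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. Lemma~\ref{lem:avg}, Jensen's inequality and Lemma~\ref{lem:mgf} give
\[
\E\cosh(\theta\Delta)\le\sum_\ell c_\ell\,\E\cosh(\theta Z(\x_\ell))\le e^{3\theta^2/s}\le e^L .
\]
By Markov's inequality, $\Pr[\Delta>\eta]\le e^L/\cosh(2L)\le2e^{-L}=\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{th:orig}}
\begin{proof}
We have $\lambda_k\ge\lambda_r$, and $\tau/k\ge\lambda_r$ because $k\le n/2$. Hence $\eta\ge\epsilon\lambda_r\ge\epsilon_0$. For GRP and SGS, Theorem~\ref{th:new} therefore needs only $s=\mathcal O(\log(1/\delta)/\epsilon_0^2)$ and $p=\mathcal O(\log(1/\delta)/\epsilon_0)$. For SRHT and IST, its threshold is at most $30/\epsilon_0^2$ at $\delta=0.1$, the level of the embedding results quoted by \citet{dong}. For every $\delta$ that threshold is also at most $n\le1/\epsilon_0$, so the implied constants need not depend on $\delta$. All these sizes are within the stated orders.
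\end{proof}

\begin{remark}
The names GRP and IST are often used for two slightly different projections, and the proof covers those too. If $\bP$ has independent $N(0,1/s)$ entries, then $Z$ is distributed as the variable $V$ in Lemma~\ref{lem:mgf}, and $s\ge12L/\eta^2$ suffices. CountSketch is SGS with $p=1$. For it, \eqref{eq:Z} gives $\E Z^2=\frac2s\sum_{u\ne v}x_u^2x_v^2\le2/s$. Lemma~\ref{lem:avg} then yields $\E\Delta^2\le2/s$, and $s\ge2/(\delta\eta^2)$ suffices. Finally, the condition $\A_{uu}=1/n$ was used only for IST with $s<n$. Everything else holds for any positive definite matrix of unit trace.
\end{remark}

\end{document}
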